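\documentclass[aps,prl,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\SE}{\mathrm{SE}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sym}[1]{\langle #1\rangle}
\newcommand{\Gsp}{G_{\mathrm{sp}}}

\begin{document}

\title{The zero-error capacity of a classical channel is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-error capacity of a classical channel is the logarithm of the Shannon capacity $\Theta(G)$ of its confusability graph. We prove that it is NP-hard to decide, given a graph $G$ and an integer $q$, whether $\Theta(G)\geq q$. The reduction turns a system of Boolean equations into a graph covered by $q$ cliques. A solution of the system gives $q$ messages in one channel use. When there is no solution, we construct a rank bound over $\FF_2$, of exponential size, which keeps the asymptotic rate strictly below $\log q$. The gap we obtain is exponentially small, so the result concerns exact comparison and high-precision evaluation, and not constant-factor approximation. As a consequence, it is NP-hard to decide whether the unassisted and entanglement-assisted zero-error capacities of a channel are equal, even when the assisted capacity is known and matches the non-signalling bound.
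\end{abstract}

\maketitle

In 1956 Shannon asked at what rate a noisy channel can carry information if the receiver must never be wrong \cite{shannon,ZEIT}. For a single use of the channel, this is the problem of finding a largest independent set in a graph, which is NP-hard \cite{Karp}. That fact does not settle the complexity of the asymptotic rate. Long codes can do much better than short ones, and no fixed range of block lengths gives a good estimate of the limit \cite{AL}. Indeed, a limit can be easier than its terms, as the ordinary capacity of a channel shows.

Cubitt, Leung, Matthews and Winter discovered that shared entanglement can increase the number of messages sent without error in one use of a classical channel \cite{CLMW}. Their channels come from Kochen-Specker (KS) sets \cite{KS}: the inputs fall into $q$ contexts, and there is no consistent way to select one input from each. They also showed that the capacity assisted by arbitrary non-signalling correlations is given by a linear program \cite{CLMW,long}, and they asked whether entanglement can improve the asymptotic rate. Leung \emph{et al.}\ found channels for which it does \cite{LMMOR}. The obstacle to answering this question for a general channel lies on the classical side. The absence of a consistent selection rules out $q$ messages in one use, but gives no evident bound on long codes.

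Here we show how to obtain such a bound from \emph{any} unsatisfiable system of local Boolean equations, using contexts of a fixed size. It follows that the asymptotic zero-error capacity is NP-hard, and that so is the problem of deciding whether entanglement leaves it unchanged. To our knowledge, neither problem had been shown to be NP-hard. Recent undecidability results for entanglement-assisted zero-error coding concern a single channel use \cite{BMZ}, and it is not known whether the Shannon capacity of a graph is computable at all \cite{Li}.

We first recall the definitions and the rank bound on which the argument rests. We then state the reduction and prove it in three steps. The first turns unsatisfiability into a matrix identity of constant degree. The second makes every row and column depend on only a few variables, at the price of leaving a triangular matrix in place of a diagonal one. The third removes the triangular part without any loss. Finally, we apply the result to assisted communication.

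The \emph{confusability graph} $G$ of a channel $\cN$ has the inputs as vertices, two of them being adjacent when they can produce the same output. A zero-error code of length $k$ is a set of input words such that any two have, in some position, distinct non-adjacent letters. Write $c_0(\cN^{\otimes k})$ for the largest size of such a code. Then
\[
 \Theta(G)=\lim_{k\to\infty}c_0(\cN^{\otimes k})^{1/k},\qquad C_0(\cN)=\log\Theta(G).
\]
Every graph occurs in this way. Given a partition of $G$ into cliques, take one output for each nonempty part and one for each edge. On input $v$, let the channel return a uniformly random output among those containing $v$.

As in \cite{CLMW}, the symbols $c_\SE,C_\SE$ and $c_\NS,C_\NS$ denote the corresponding quantities when the parties share entanglement or non-signalling correlations. We use two facts from \cite{CLMW,long}. The number $c_\SE$ depends only on $G$, and
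\begin{equation}\label{eq:ns}
 c_\SE\leq c_\NS=\lfloor\alpha^*\rfloor,\qquad C_0\leq C_\SE\leq C_\NS=\log\alpha^*.
\end{equation}
Here $\alpha^*$ is the largest total of non-negative weights on the inputs, subject to the inputs that can produce any one output having total weight at most $1$.

Our upper bounds use the block form, due to Blasiak \cite{Blasiak} and to Bukh and Cox \cite{BC}, of Haemers' rank bound \cite{Haemers}. Suppose that each vertex $v$ carries a $d\times D$ matrix $A_v$ and a $D\times d$ matrix $B_v$ over a fixed field. Suppose also that $A_vB_v=I$ for all $v$, and that $A_uB_v=0$ whenever $u,v$ are distinct and non-adjacent. Then
\begin{equation}\label{eq:rank}
 \Theta(G)\leq D/d.
\end{equation}
To see this, assign to each word the tensor products of the matrices of its letters. Stacking these for a code with $N$ words of length $k$ factors the identity matrix of size $Nd^k$ through a space of dimension $D^k$.

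\medskip
\emph{From equations to channels.}
Let $R$ be the ring of functions $\{0,1\}^n\to\FF_2$. Each element is a unique multilinear polynomial in $x_1,\dots,x_n$, and satisfies $f^2=f$. We call $f$ \emph{quadratic} if its degree is at most two. A \emph{system} consists of equations
\[
 g_1=\dots=g_m=0,
\]
where each $g_l$ is quadratic and involves at most three variables. Deciding whether a system has a solution is NP-complete. Indeed, a NAND gate with inputs $x,y$ and output $z$ is described by $z+xy+1=0$, and one more equation says that a circuit accepts. By padding, we assume that at least $16$ variables occur in no equation.

An assignment is \emph{legal on} a set $S$ of variables if it satisfies every equation whose variables all lie in $S$. A \emph{context} is a set of exactly $16$ variables, so there are $q=\binom{n}{16}$ contexts. The graph $G$ of the system has a vertex $(S,\sigma)$ for each context $S$ and each legal $\sigma\in\{0,1\}^S$. Two vertices are adjacent when they give different values to a common variable. This is a consistency graph of the kind introduced by Feige \emph{et al.}\ \cite{FGLSS}. It has $O(n^{16})$ vertices and can be constructed in polynomial time.

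\begin{theorem}\label{thm:main}
If the system has a solution, then $G$ has an independent set of size $q$ and $\Theta(G)=q$. If it has no solution, then
\[
 \Theta(G)\leq q-2^{-O(n^2+m)}.
\]
Consequently, it is NP-hard to decide whether $\Theta(G)\geq q$ for a given graph $G$ and integer $q$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $\Theta(G)$ to within $2^{-t}$ in time polynomial in $t$ and the size of $G$.
\end{theorem}

The first assertion is easy. The contexts partition $G$ into $q$ cliques (some possibly empty), so $\Theta(G)\leq q$. Restricting a solution to each context gives $q$ independent vertices. The last two assertions follow from the first two. It therefore remains to treat systems with no solution.

A \emph{local pair} in dimension $D$ consists of a row $\phi\in R^{1\times D}$, a column $\psi\in R^{D\times1}$ and a set $S$ of variables, called its \emph{support}. We require that:
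\begin{enumerate}
\item[(i)] all entries of $\phi$ and $\psi$ depend only on the variables in $S$;
\item[(ii)] $p:=\phi\psi$ equals $1$ at every point that is legal on $S$;
\item[(iii)] $p\phi=\phi$ and $p\psi=\psi$.
\end{enumerate}
A \emph{layer} is a finite family of local pairs with $\phi_i\psi_j=0$ in $R$ for all $i\neq j$. Its \emph{width} is the largest size of a support.

\begin{proposition}\label{prop:bound}
If there is a layer of width at most $16$ with $D+1$ pairs in dimension $D$, then $\Theta(G)\leq q-1/(D+1)$.
\end{proposition}
\begin{proof}
Assign each pair to one context containing its support. Let $d\leq D+1$ be the largest number of pairs assigned to a context. Bring the number in every context up to $d$ by adding constant pairs $(e^T,e)$, each on a new coordinate $e$ of its own. The result is a layer with $qd$ pairs in dimension $qd-1$.

For $v=(S,\sigma)$, let $A_v$ and $B_v$ consist of the $d$ rows and the $d$ columns assigned to $S$, evaluated at $\sigma$. Since $\sigma$ is legal, $A_vB_v=I$. Distinct non-adjacent vertices $u,v$ belong to different contexts, and their assignments have a common extension $x\in\{0,1\}^n$. Every entry of $A_uB_v$ is therefore of the form $(\phi_i\psi_j)(x)$ with $i\neq j$, and so vanishes. By (\ref{eq:rank}), $\Theta(G)\leq(qd-1)/d$.
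\end{proof}

Such a layer can be verified in time polynomial in its size. Unless $\mathrm{NP}=\mathrm{coNP}$, its dimension must therefore be superpolynomial for some unsatisfiable systems. This does no harm, because the reduction has to produce only $G$.

\medskip
\emph{Sorting with a catalyst.}
For $r\in\FF_2^m$ put $r\cdot g=\sum_l r_lg_l$. If the system has no solution, then at every point exactly half of these $2^m$ polynomials equal $1$. This observation is familiar from the Hadamard-code verifier of Arora \emph{et al.}\ \cite{ALMSS}. We show that many copies of this list can be sorted into ones and zeros by a permutation matrix with quadratic entries. The permutation also acts on an auxiliary list, whose values it restores. Related uses of a catalyst appear in space-bounded and amortised computation \cite{catalytic,RZ}.

\begin{proposition}\label{prop:matrix}
Suppose that the system has no solution. For some $a\leq2^{O(n^2+m)}$, there is an $(a+1)\times a$ matrix $\Phi$ over $R$ with the following properties. Its entries have degree at most $4$, and every entry of $\Phi\Phi^T+I$ is a sum of terms $\lambda g_l$, with $\lambda$ a monomial of degree at most $4$.
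\end{proposition}
\begin{proof}
An \emph{exchange} is a pair of lists of one of the forms
\begin{align}
 &(h+x_ix_j,\ h+x_ix_j,\ h+x_i+x_j)\nonumber\\
 &\qquad\qquad\longleftrightarrow\ (h,\ h+x_i,\ h+x_j),\label{eq:ex1}\\
 &(h,\ h+1)\ \longleftrightarrow\ (0,\ 1),\label{eq:ex2}
\end{align}
where $h$ is quadratic and $i\neq j$. At every point, the two sides take the same values up to order. For (\ref{eq:ex1}), checking the four values of $(x_i,x_j)$ shows that the permutation can be chosen as a function of these two variables. For (\ref{eq:ex2}), we swap the entries exactly when $h=1$. In both cases the permutation matrix has quadratic entries, and so does its inverse, which is its transpose.

Consider the free abelian group with a generator $\sym f$ for each quadratic $f$. Each exchange gives an element of this group, namely its left side minus its right side. Modulo one exchange,
\begin{align*}
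 2\sym{h+x_ix_j}&=\sym h+\sym{h+x_i}+\sym{h+x_j}\\
 &\quad-\sym{h+x_i+x_j}.
\end{align*}
Put $K=2^{\binom n2}$, and regard $K\sym f$ as a sum of $K$ terms. Use the displayed rule to remove the monomials of degree two from $f$, one monomial per round. After $k$ rounds there are $2^kK$ signed terms, which come in groups of $K/2^k$ equal terms. The process can thus run for all of the at most $\binom n2$ rounds needed. It ends with at most $K^2$ terms, all affine. Next, use (\ref{eq:ex2}) to replace each $\sym{\ell+1}$, where $\ell$ is a linear form, by $\sym0+\sym1-\sym\ell$. At most $2K^2$ exchanges have been used altogether.

Do this for every $f=r\cdot g$. Up to a signed sum of at most $2^{m+1}K^2$ exchanges, we obtain
\begin{equation}\label{eq:normal}
 K\sum_r\sym{r\cdot g}=\gamma_0\sym0+\gamma_1\sym1+\sum_{\ell\neq0}\gamma_\ell\sym\ell,
\end{equation}
with integer coefficients. Now read each symbol as a \emph{real} function with values $0$ and $1$. Every exchange becomes zero. Because the system has no solution, the left side of (\ref{eq:normal}) becomes the constant $L=2^{m-1}K$. The real functions $1$ and $(1-(-1)^\ell)/2$, for $\ell\neq0$, are linearly independent by the orthogonality of characters. Hence all $\gamma_\ell$ vanish and $\gamma_1=L$. The coefficients of an exchange sum to zero, so $\gamma_0=L$ as well.

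Let $Z$ be the list containing $K$ copies of $r\cdot g$ for each $r$. Orient the exchanges according to their signs and concatenate their sides. This gives two lists $C$ and $C'$, of a common length $a\leq6\cdot2^mK^2$, such that $(C',Z)$ is a rearrangement of the list of polynomials $(C,1^L,0^L)$. Here $1^L$ and $0^L$ denote $L$ ones and $L$ zeros. The exchanges take $C$ to $C'$ by a block-diagonal permutation matrix, and the rearrangement is a constant permutation. Composing the two gives a matrix $U$ with quadratic entries such that
\[
 U\diag(C,Z)\,U^T=\diag(C,1^L,0^L).
\]

Write the first $a+1$ rows of $U$ as $(V\ W)$, where $V$ has $a$ columns, and put $\Delta=\diag(C)$. Then
\[
 V\Delta V^T+W\diag(Z)W^T=\Delta\oplus1.
\]
Let $J$ be the $a\times a$ identity matrix with a zero row appended, and define
\[
 \Phi=V\Delta+J(I+\Delta).
\]
Its entries have degree at most $4$. Since $\Delta^2=\Delta$, the cross terms in $\Phi\Phi^T$ vanish, and
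\begin{align*}
 \Phi\Phi^T&=V\Delta V^T+\bigl((I+\Delta)\oplus0\bigr)\\
 &=I+W\diag(Z)W^T.
\end{align*}
The entries of $W$ are quadratic and those of $Z$ are sums of the $g_l$. The last term therefore has the required form.
\end{proof}

All the exchanges act side by side, so the degree does not grow with the length of the derivation. Characteristic two matters here. It makes the parity of arbitrarily many bits an idempotent of degree one.

\medskip
\emph{From low degree to local pairs.}
The matrix $\Phi$ has the surplus of one row that Proposition~\ref{prop:bound} requires. Its rows, however, may depend on all $n$ variables. We next break the evaluation of $\Phi$ into local operations by introducing auxiliary coordinates, in the spirit of Higman's linearisation \cite{Higman}. Call a sequence of layers in a common dimension \emph{triangular} if every row of each layer annihilates every column of all earlier layers.

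\begin{proposition}\label{prop:layers}
Given $\Phi$ as in Proposition~\ref{prop:matrix}, there is a triangular sequence of four layers, of widths at most $8$, $0$, $4$ and $4$, with a total of $D+1$ pairs in dimension $D=O\bigl((a+1)n^8\bigr)$.
\end{proposition}
\begin{proof}
Put $b=a+1$. Let $M$ be the set of monomials of degree at most $4$, including $1$. Write $\Phi=\sum_{\mu\in M}\mu\Phi_\mu$ with constant matrices $\Phi_\mu$.

The \emph{value} of an array $\rho\in\FF_2^{M\times M}$ is $\hat\rho=\sum_{\mu,\nu}\rho_{\mu\nu}\,\mu\nu\in R$. Let $\cR$ be the set of arrays $\rho$ for which there is a set $S_\rho$ of at most $8$ variables with two properties. First, $S_\rho$ contains the variables of $\mu$ and $\nu$ whenever $\rho_{\mu\nu}=1$. Second, $\hat\rho$ vanishes at every point that is legal on $S_\rho$. Then $|\cR|=O(n^8)$.

We claim that the span of $\cR$ contains every array whose value is a sum of terms $\lambda g_l$ with $\lambda\in M$. Together, $\lambda$ and $g_l$ involve at most $7$ variables, and every monomial in these variables is a product of two members of $M$ in the same variables. Hence $\lambda g_l$ is the value of an array in $\cR$. After subtracting such arrays, we are left with an array of value zero. Distinct monomials are linearly independent, so this is a sum of arrays with exactly two non-zero entries, at places $(\mu,\nu)$ and $(\mu',\nu')$ with $\mu\nu=\mu'\nu'$. Each of these involves at most $8$ variables and so belongs to $\cR$. This proves the claim.

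Apply the claim to each entry of $\Phi\Phi^T+I$. We obtain constant $b\times b$ matrices $Y_\rho$ such that, for all $\mu,\nu\in M$,
\begin{equation}\label{eq:Y}
 \Phi_\mu\Phi_\nu^T+\sum_{\rho\in\cR}\rho_{\mu\nu}Y_\rho=\delta_{\mu,1}\delta_{\nu,1}I.
\end{equation}

Our space has coordinate blocks $u_\nu$ of size $a$, and $y_\rho$, $s_\mu$, $t_{\mu\nu}$ of size $b$, where $\mu,\nu\in M$ and $\rho\in\cR$. Its dimension is
\[
 D=a|M|+b\bigl(|\cR|+|M|+|M|^2\bigr).
\]
Define $R$-linear maps from $R^D$ to $R^b$ by
\begin{align*}
 E_{\mu\nu}&=t_{\mu\nu}+\nu\Bigl(\Phi_\mu u_\nu+\sum_\rho\rho_{\mu\nu}y_\rho\Bigr),\\
 E_\mu&=s_\mu+\mu\sum_\nu t_{\mu\nu},\qquad E=\sum_\mu s_\mu.
\end{align*}
The coefficients of $E_{\mu\nu}$ depend only on the variables of $\nu$, those of $E_\mu$ depend only on the variables of $\mu$, and those of $E$ are constant. Below, $\alpha$ and $\beta$ range over the standard bases of $\FF_2^a$ and $\FF_2^b$. Blocks of a column that are not mentioned are zero.

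\emph{Layer 1.} This layer has two kinds of pair. For each $\nu\neq1$ and each $\alpha$, take the row $\alpha^Tu_\nu$ and the column
\[
 u_\nu=\alpha,\quad u_1=\nu\alpha,\quad
 t_{\mu\nu}=t_{\mu1}=\nu\Phi_\mu\alpha\quad(\mu\in M).
\]
The support is the set of variables of $\nu$. For each $\rho$ and each $\beta$, take the row $\beta^Ty_\rho$ and the column
\[
 y_\rho=\beta,\quad t_{\mu\nu}=\rho_{\mu\nu}\nu\beta,\quad
 s_\mu=\sum_\nu\rho_{\mu\nu}\mu\nu\beta,
\]
and multiply both by $p_\rho=1+\hat\rho$. The support is $S_\rho$, and the product of this row and column is $p_\rho$, so (i)--(iii) hold.

Each row just defined reads a coordinate in which only its own column is non-zero. These pairs therefore form a layer. Substitution shows that every $E_{\mu\nu}$ and every $E_\mu$ vanishes on all its columns. So does $E$: for the first kind all $s_\mu$ are zero, and for the second kind $E=p_\rho\hat\rho\,\beta=0$.

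\emph{Layer 2.} For each $\beta$, take the row $\beta^TE$ and the constant column
\[
 u_\nu=\Phi_\nu^T\beta,\quad y_\rho=Y_\rho\beta,\quad t_{11}=s_1=\beta,
\]
where $\nu$ and $\rho$ take all their values. On this column every $E_{\mu\nu}$ vanishes by (\ref{eq:Y}). Every $E_\mu$ also vanishes, and $E=\beta$.

\emph{Layer 3.} For each $\mu$ and $\beta$, take the row $\beta^TE_\mu$ and the column $s_\mu=\beta$. Every $E_{\mu'\nu}$ vanishes on these columns.

\emph{Layer 4.} For each $\mu$, $\nu$ and $\beta$, take the row $\beta^TE_{\mu\nu}$ and the column $t_{\mu\nu}=\beta$.

Within each of the last three layers, the products of rows with columns form an identity matrix. The vanishing statements above say that the sequence is triangular, and the widths are as claimed. The number of pairs is
\[
 a(|M|-1)+b|\cR|+b+b|M|+b|M|^2=D+1.\qedhere
\]
\end{proof}

Triangular matrices are enough for rank arguments about directed graphs \cite{Sperner}. The bound (\ref{eq:rank}) needs zeros on both sides of the diagonal, and Gaussian elimination would destroy locality. Instead, we cancel each unwanted product on new coordinates reserved for it. Each new coordinate is then paid for by one new local pair.

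\begin{proposition}\label{prop:merge}
In a triangular sequence in dimension $D$, the first two layers $L_1,L_2$ can be replaced by a single layer whose width is at most the sum of their widths. The sequence remains triangular. The dimension and the total number of pairs both increase by $|L_1||L_2|D$.
\end{proposition}
\begin{proof}
Let $i,i'$ index $L_1$, let $j,j'$ index $L_2$, and let $k,k'$ index the old coordinates. By assumption $\phi_j\psi_i=0$. Write $\phi_i(k)$ and $\psi_j(k)$ for the $k$th entries of $\phi_i$ and $\psi_j$. Add a basis vector $e_{ijk}$ for each triple $(i,j,k)$, and extend all existing rows and columns by zeros. Keep $\psi_i$ and $\phi_j$, and replace $\phi_i$ and $\psi_j$ by
\begin{align*}
 \phi_i'&=\phi_i+\sum_{j,k}\phi_i(k)\,e_{ijk}^T,\\
 \psi_j'&=\psi_j+\sum_{i,k}\psi_j(k)\,e_{ijk}.
\end{align*}
This preserves the supports, condition (iii), and all products within $L_1$ and within $L_2$. The unwanted products cancel, since
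\[
 \phi_i'\psi_j'=\phi_i\psi_j+\sum_k\phi_i(k)\psi_j(k)=0.
\]

Now add, for each triple, the pair
\[
 \phi_{ijk}=e_{ijk}^T+\psi_j(k)\phi_j,\qquad
 \psi_{ijk}=e_{ijk}+\phi_i(k)\psi_i,
\]
with support $S_i\cup S_j$. By (iii),
\begin{align*}
 \phi'_{i'}\psi_{ijk}&=\delta_{ii'}\,\phi_i(k)(1+p_i)=0,\\
 \phi_{ijk}\psi'_{j'}&=\delta_{jj'}\,\psi_j(k)(1+p_j)=0.
\end{align*}
Because the rows of $L_2$ annihilate the columns of $L_1$, we also have
\begin{gather*}
 \phi_{j'}\psi_{ijk}=0,\qquad\phi_{ijk}\psi_{i'}=0,\\
 \phi_{ijk}\psi_{i'j'k'}=\delta_{ii'}\delta_{jj'}\delta_{kk'}.
\end{gather*}
The modified pairs and the new pairs thus form one layer. On the old coordinates, each of its columns is a multiple of a column of $L_1$ or $L_2$. The rows of the later layers therefore still annihilate them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the system has no solution. Apply Propositions~\ref{prop:matrix} and~\ref{prop:layers}, and then apply Proposition~\ref{prop:merge} three times. We obtain a single layer of width at most $8+0+4+4=16$, with $D+1$ pairs in some dimension $D$. Each merge increases the dimension only polynomially, so $D\leq2^{O(n^2+m)}$. Proposition~\ref{prop:bound} completes the proof.
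\end{proof}

\medskip
\emph{Entanglement and non-signalling assistance.}
The rank bound over $\FF_2$ does not constrain entangled parties. This is how Leung \emph{et al.}\ obtained their asymptotic separation \cite{LMMOR}. Since our bound uses the same field, it can be combined with their example.

\begin{theorem}\label{thm:assist}
From a system of equations one can construct, in polynomial time, a classical channel $\cN$ and an integer $Q$ such that
\[
 c_\SE(\cN)=c_\NS(\cN)=Q,\quad C_\SE(\cN)=C_\NS(\cN)=\log Q,
\]
while $C_0(\cN)=\log Q$ if and only if the system has a solution. In particular, it is NP-hard to decide whether $C_0=C_\SE$, and NP-hard to decide whether $C_0=C_\NS$.
\end{theorem}
\begin{proof}
Let $\omega$ be the standard symplectic form on $\FF_2^6$. The graph $\Gsp$ has the $63$ non-zero vectors as vertices, with distinct $u,v$ adjacent when $\omega(u,v)=0$. It is shown in \cite{LMMOR} that $\Gsp$ can be partitioned into $9$ cliques, and that entanglement allows $9$ messages to be sent in one use of a channel with this graph. On the other hand, the matrix with entries $1+\omega(u,v)$ has rank at most $7$ over $\FF_2$. Factoring it gives matrices as in (\ref{eq:rank}) with $d=1$ and $D=7$.

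Let $G$ and $q$ be as in Theorem~\ref{thm:main}, and put $Q=9q$. Form a graph $G'$ with two sides. The first side consists of $9$ disjoint copies of $G$, and the second consists of $q$ disjoint copies of $\Gsp$. Join every vertex of one side to every vertex of the other. Each side is partitioned into $Q$ cliques. Matching these up and taking unions partitions $G'$ into $Q$ cliques. Let $\cN$ be the channel associated with $G'$ and this partition.

These $Q$ cliques are outputs and cover all the inputs, so $\alpha^*\leq Q$. With entanglement, the sender can choose one of the $q$ copies of $\Gsp$, which the output identifies, and send one of $9$ messages through it. Thus $c_\SE\geq Q$, and (\ref{eq:ns}) gives the stated assisted capacities.

If the system has a solution, the first side contains an independent set of size $Q$, so $C_0=\log Q$. Suppose that it has none. The proof of Proposition~\ref{prop:bound} then gives matrices over $\FF_2$ for $G$, with some block size $d$ and dimension $qd-1$. Direct sums give matrices for the first side in dimension $9(qd-1)$. For the second side, direct sums and a tensor product with the $d\times d$ identity give block size $d$ and dimension $7qd$. No condition in (\ref{eq:rank}) relates the two sides, because they are completely joined. Both can therefore be placed in the same space, and
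\[
 \Theta(G')\leq\max\{9q-9/d,\ 7q\}<Q.\qedhere
\]
\end{proof}

Shannon proved that the zero-error capacity with noiseless feedback is $\log\alpha^*$ whenever $C_0>0$ \cite{shannon}. The same channels therefore show that it is NP-hard to decide whether feedback leaves the zero-error capacity unchanged.

\medskip
\emph{Conclusion.}
For contexts of $16$ bits, the absence of a consistent selection is visible in the asymptotic zero-error rate, and not only in a single channel use. The Shannon capacity of a graph is therefore NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, it has no efficiently computable description comparable to Lov\'asz' semidefinite bound \cite{Lovasz} or to the linear program for $C_\NS$. Under the same assumption, no efficient test recognises the channels whose zero-error rate is improved by entanglement.

Several questions remain. Our gap is exponentially small, and it would be interesting to know whether approximating $\Theta$ within a constant factor is NP-hard. We give no upper bound on the complexity of $\Theta$, whose computability remains open. Finally, our argument does not show that $C_\SE$ itself is hard to compute, because it relies on a bound that entanglement can violate. Can the trace-norm bound on $C_\SE$ recently found by Li \cite{Li} play the part that rank plays here?

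\end{document}
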